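\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Bcal{\mathcal B}
\def\Ecal{\mathcal E}
\def\Fcal{\mathcal F}
\def\Tcal{\mathcal T}
\newcommand{\bX}{\mathbf X}
\newcommand{\One}[1]{\mathbf 1\{#1\}}
\newcommand{\clover}{\textnormal{CLOVER}}
\DeclareMathOperator{\dist}{dist}
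\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Change localization via window exchangeability tests:\\ from points on a line to curves in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution-free confidence bands for the boundary between two regions of an $n\times n$ grid, given one observation per site. Each region is connected and its observations are exchangeable. The distributions are unknown, and the boundary need not be smooth. We construct a band, \clover{}, that contains the entire boundary with prescribed probability for every $n$. Suppose further that the regions carry i.i.d.\ observations from two fixed laws on a countably generated space, at total variation distance $\Delta>0$, and that each region contains a square of side $e^{C/\Delta^2}\log n$. Then the band lies within distance $e^{C/\Delta^2}\log n$ of the boundary with probability tending to one. For a small fixed Gaussian mean shift $\mu$, we prove a lower bound $e^{c/\mu^2}\log n$ on the width of every valid band, which matches up to the constant in the exponent. The plane is the last dimension in which weak changes can be localized under these assumptions. In dimension three or more, a valid $1-\alpha$ band must contain each interior site with probability at least $1-\alpha-O(\mu)$, even when the true boundary is flat. The constants are universal but large, and the results are theoretical.
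\end{abstract}

\section{Introduction}
A changepoint divides a line into two intervals. When observations are indexed by the plane, as in an image or a spatial survey, a single change divides the domain into two connected regions, and the object to localize is the curve between them. On the line, exchangeability within the intervals suffices for finite-sample inference: \citet{clone} obtain a confidence interval by testing exchangeability in windows around a point estimate. The planar methods that we know of use smoothness or shape conditions as well. We ask whether connectivity, which is all the geometry that the changepoint model contains, is still enough. We show that it is enough in the plane, and that for weak changes it fails in every higher dimension.

\subsection{Problem setup}
Let $\Lambda=[n]^d$, where $[n]=\{1,\ldots,n\}$ and $n\ge2$. Unless stated otherwise, $d=2$. Connectivity refers to nearest neighbors, and lattice distances and diameters refer to the supremum norm. A square of side $r$ is an axis-parallel set of $r\times r$ sites. We observe $\bX=(X_v)_{v\in\Lambda}$, with entries in a measurable space $\mathcal X$.

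\begin{assumption}\label{ass}
The grid is partitioned into two nonempty connected segments $G_0$ and $G_1$. The law of $\bX$ is invariant under every permutation of the sites that preserves both segments.
\end{assumption}

For $d=1$ this is a single-changepoint model. The main example is the \emph{i.i.d.\ model}, in which the observations are independent and $X_v\sim P_i$ for $v\in G_i$. The \emph{change curve} $\Gamma$ is the set of sites that have a neighbor in the other segment. It may have corners, fractal pieces or tendrils one site wide, and it may fill part of the grid.

\begin{definition}
For $\alpha\in(0,1)$, a possibly randomized set $\Bcal=\Bcal(\bX)\subseteq\Lambda$ is a distribution-free $1-\alpha$ confidence band if $\P(\Gamma\subseteq\Bcal)\ge1-\alpha$ whenever Assumption~\ref{ass} holds. Its width is $\wid(\Bcal)=\max_{v\in\Bcal}\dist(v,\Gamma)$.
\end{definition}

When the band covers, its width is the Hausdorff distance $d_H(\Bcal,\Gamma)$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

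\subsection{Existing work}
Distribution-free confidence sets for a changepoint were developed by \citet{mcp} and \citet{conch}. Our starting point is the CLONE method of \citet{clone}. Under moment conditions, and with known laws, its length attains the optimal order for weak changes, namely the reciprocal of the Jeffreys divergence.

Boundary estimation has a large literature, which works with prescribed families of candidate regions or with smoothness, convexity or complexity restrictions \citep{ck,kt,mt,ko,scw}. Asymptotic confidence sets for a smooth jump curve are given by \citet{beh}. Conformal methods for segmentation \citep{mf} calibrate on a collection of labeled images, whereas we have one unlabeled image.

The closest mathematical work concerns the detection of an anomalous path against a known background. A path with a known starting point is eventually detectable at any fixed signal strength in the plane \citep{achz,bp}. In three dimensions this fails \citep{bp}, owing to the unpredictable paths of \citet{bpp} and \citet{hm}. \citet{cz} treat an unknown starting point by iterating quadratic statistics, following an idea of \citet{lacoin}. They detect a box crossing with Gaussian mean shift $C(\log n)^{-1/2}$, and show impossibility for shifts $o(1/(\log n\sqrt{\log\log n}))$. Our window test uses their iteration idea. It must also work with an unknown background, unknown noise laws and regions of arbitrary shape, and it needs exponentially small error probabilities.

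\subsection{Preview of our approach: \clover{}}
On a line, a window that is not exchangeable contains the whole change. In the plane it may contain only a small part of the curve. To cover all of $\Gamma$, we must therefore certify that the windows we discard are homogeneous. This requires a guarantee on power as well as on level.

Our method, Curve LOcalization Via Exchangeability and Renormalization (\clover{}), obtains that guarantee from three facts. First, mixing the two segments can only reduce a difference of means, so the data give a lower confidence bound on the contrast. Second, a connected segment cannot imitate an independent mixture, because such a mixture has isolated sites. Local moments thus expose any window in which both segments are plentiful. Third, a segment that is scarce in a window still leaves a connected trail through it. Repeated coarse-graining amplifies this trail until it is visible.

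\subsection{Our contributions}
\begin{enumerate}[(i)]
\item We construct a planar band with finite-sample coverage under Assumption~\ref{ass} alone. It also calibrates a tube around any estimate of the curve, without sample splitting.
\item We show that its width is at most $r=e^{C/\delta^2}\log(3Mn^8/\alpha)$ with high probability, provided each segment contains a square of side $r$. Here $\delta$ is the empirical contrast between the segments over $M$ chosen events, and it need not be known.
\item For fixed laws with small chi-squared divergences, at most $\chi^2$ in both directions, we prove that every valid band has width at least $e^{c/\chi^2}\log n$ at a straight boundary. The proof builds a random bi-Lipschitz curve that turns slightly at every scale.
\item For $d\ge3$ and a flat boundary, we show that every valid band contains each interior site with probability at least $1-\alpha-C\chi$. This part is an application of known unpredictable paths.
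\end{enumerate}
For a small Gaussian mean shift $\mu$ and a flat boundary, the optimal width is thus of order $\mu^{-2}$ on the line \citep{clone}, $e^{\Theta(1/\mu^2)}\log n$ in the plane, and of order $n$ in higher dimensions.

\paragraph{Organization of the paper.}
Section~\ref{sec:method} defines the band and states its validity. Section~\ref{sec:test} constructs the window test and bounds the width. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

\section{Curve localization via window exchangeability tests}\label{sec:method}
We first reduce the data to bits. Fix $M\ge1$ and choose a dictionary of measurable sets $A_1,\ldots,A_M\subseteq\mathcal X$. The dictionary may be fixed, learned from independent data, or computed from $\bX$ by a measurable rule that ignores the positions of the observations. Put $Z^a_v=\One{X_v\in A_a}$, and write $\bar Z^a(S)$ for the average of these bits over $S\subseteq\Lambda$. Define
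\[
 \delta_a=|\bar Z^a(G_0)-\bar Z^a(G_1)|,\qquad \delta=\max_a\delta_a,\qquad \lambda=\log(3Mn^8/\alpha).
\]
For real data one can use the half-lines ending at the $n^2$ order statistics. Then $\delta$ is the Kolmogorov--Smirnov distance between the two segments.

Since the segments are unknown, so is $\delta_a$. We bound it from below by
\begin{equation}\label{eq:lcb}
 \underline\delta_a=\max_{S,S'}\Bigl\{\bar Z^a(S)-\bar Z^a(S')-\sqrt{\lambda/|S|}-\sqrt{\lambda/|S'|}\Bigr\},
\end{equation}
where $S$ and $S'$ range over all squares in $\Lambda$. This bound determines the window size through the following result. We call $\eta$ \emph{dyadic} if $\eta\in\{1,1/2,1/4,\ldots\}$.

\begin{proposition}[Window test]\label{prop:window}
There is a universal $C_0\ge2$ with the following property. Let $\lambda\ge1$, let $\eta$ be dyadic, and let $W$ be a square of side $3R_\eta$, where $R_\eta=\lceil e^{C_0/\eta^2}\lambda\rceil$. Suppose $W$ is partitioned into $W_0$ and $W_1$, and the bits $Z_v$ are independent and Bernoulli$(p_i)$ on $W_i$. The randomized test of Section~\ref{sec:test}, which is given only the bits, $\eta$ and $\lambda$, behaves as follows.
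\begin{enumerate}[(i)]
\item If one part is empty, it rejects with probability at most $e^{-\lambda}$.
\item Suppose $|p_0-p_1|\ge\eta$, each part contains a connected set of diameter at least $R_\eta$, and every interior site of $W$ has a neighbor in its own part. Then it rejects with probability at least $1-e^{-\lambda}$.
\end{enumerate}
\end{proposition}

\begin{algo}[\clover{}]\label{alg}
The inputs are $\bX$, the dictionary and $\alpha$.
\begin{enumerate}
\item Compute \eqref{eq:lcb}, and let $\hat a$ maximize $\underline\delta_a$. If $\underline\delta_{\hat a}\le0$, return $\Lambda$.
\item Let $\hat\eta$ be the largest dyadic number not exceeding $\underline\delta_{\hat a}$, and set $\hat R=R_{\hat\eta}$.
\item Apply the window test to $Z^{\hat a}$ in every square of side $3\hat R$ contained in $\Lambda$.
\item If no window is rejected, return $\Lambda$. Otherwise, return all sites within distance $2\hat R$ of a rejected window.
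\end{enumerate}
\end{algo}

\begin{theorem}[Finite-sample coverage]\label{thm:valid}
Let $d=2$ and suppose Assumption~\ref{ass} holds. With probability at least $1-\alpha/n$, the output $\Bcal$ of Algorithm~\ref{alg} contains $\Gamma$ and, if some window is rejected, also satisfies $\wid(\Bcal)\le5\hat R$.
\end{theorem}

The procedure therefore reports a bound on its own accuracy. By the triangle inequality, it also measures the accuracy of any other estimate.

\begin{corollary}\label{cor:wrap}
In the setting of Theorem~\ref{thm:valid}, let $\hat\Gamma\subseteq\Lambda$ be any nonempty estimate, possibly computed from the same data, and put $\hat\rho=d_H(\hat\Gamma,\Bcal)$. With probability at least $1-\alpha/n$, the tube of radius $\hat\rho$ around $\hat\Gamma$ contains $\Gamma$ and, if some window is rejected, $|\hat\rho-d_H(\hat\Gamma,\Gamma)|\le5\hat R$.
\end{corollary}

\section{Designing the window test}\label{sec:test}
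Fix $\eta$ and $\lambda$, write $R=R_\eta$, and let $\hat p$ be the average of the bits in $W$. The test has two components and rejects if either one does. The universal constants $C_1$, $C_*$, $\eta_*$ and $\theta_*$ below are fixed in Appendix~\ref{app:window}.

\subsection{Local moments}
Let $W^\circ$ be the interior of $W$. For each nonempty $J\subseteq\{0,\pm e_1,\pm e_2\}$, define
\[
 m_J(q)=\frac1{|W^\circ|}\sum_{v\in W^\circ}\prod_{u\in J}(Z_{v+u}-q).
\]
The first component rejects if $\max_J|m_J(\hat p)|>\tau$, where $\tau=C_1\sqrt\lambda/R$.

\subsection{A renormalized trail test}
The second component takes inputs $U_v\in[-1,1]$ and looks for a connected set on which their means are positive. Define probability mass functions on $\Z$ by
\[
 h(y)=\tfrac13\,2^{-|y|},\qquad h_u(y)=h(y)+\tfrac u2\{h(y-1)-h(y)\},\quad u\in[-1,1].
\]
Since $|h(y-1)-h(y)|\le h(y)$, we have $h_u\ge h/2$. If $Y\sim h_U$ given $U$, then $Y\sim h_{\E U}$ unconditionally. When $\E U\ge0$, this is the law of $h$-distributed noise plus an independent Bernoulli$(\E U/2)$ signal. We use this device to restore a known noise law at every scale.

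For a block of side $2^k$, let $\mathcal D_j$ be its partition into dyadic squares of side $2^j$, and put
\begin{equation}\label{eq:Q}
 Q(y)=\frac1{2^k\sqrt k}\sum_{j=1}^k2^{-j}\sum_{D\in\mathcal D_j}\Bigl(\sum_{v\in D}y_v\Bigr)^2.
\end{equation}
Given the inputs, draw $Y_v\sim h_{U_v}$ and $Y^\circ_v\sim h$, all independently. The \emph{block score} is $H=Q(Y)-Q(Y^\circ)$.

Let $\eta_0=\min\{\eta,\eta_*\}$, where $\eta_*$ is dyadic, and let $\eta_i=2^i\eta_0$ for $0\le i\le i_*$, where $\eta_{i_*}=\eta_*$. Set
\begin{equation}\label{eq:L}
 k_i=\lceil C_*/\eta_i^2\rceil,\qquad L=2^{k_0+\cdots+k_{i_*}}\le e^{C/\eta^2},\qquad t=\lfloor R/(3L)\rfloor.
\end{equation}
Pad the inputs with zeros to the smallest square whose side is a multiple of $L$. At level $i=0,\ldots,i_*$, divide the current array into blocks of side $2^{k_i}$ and compute their scores with fresh randomness. If $i<i_*$, the values $\tanh H$ form the next array. If $i=i_*$, flag the blocks with $H>\theta_*$.

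The \emph{trail test} rejects if there are $t$ distinct final blocks, each within distance $3$ of the preceding one in block units, of which at least half are flagged. We run it once on $U_v=Z_v-\hat p$ and once on $U_v=\hat p-Z_v$. The second component rejects if either run does.

\subsection{Sharpness of \clover{} bands}
To bound the width, we require each segment to contain one square of logarithmic side. This plays the role of the usual condition that a changepoint stay away from the ends of the sequence. The rest of the partition is unrestricted.

\begin{theorem}\label{thm:sharp}
Let $d=2$ and suppose Assumption~\ref{ass} holds. Put $r=e^{C/\delta^2}\lambda$ for a sufficiently large universal $C$, with $r=\infty$ if $\delta=0$. With probability at least $1-\alpha/n$, the following implication holds: if each segment contains a square of side at least $r$, then some window is rejected and
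\[
 \Gamma\subseteq\Bcal,\qquad \wid(\Bcal)\le5\hat R\le r.
\]
\end{theorem}

One dictionary serves all pairs of laws. Suppose the $\sigma$-algebra of $\mathcal X$ is countably generated, enumerate a countable algebra that generates it, and use its first $M=n$ sets.

\begin{corollary}\label{cor:tv}
Use this dictionary in the planar i.i.d.\ model, with $\alpha$ and $P_0\ne P_1$ fixed, and let $\Delta=\TV(P_0,P_1)$. There is a universal $C'$ such that, for any sequence of partitions into two connected segments that each contain a square of side at least $e^{C'/\Delta^2}\log n$,
\[
 \P\bigl(\Gamma\subseteq\Bcal\ \text{ and }\ \wid(\Bcal)\le e^{C'/\Delta^2}\log n\bigr)\longrightarrow1.
\]
\end{corollary}

\section{Information-theoretic optimality}\label{sec:lower}
Fix distinct laws $P_0,P_1$, and suppose $\chi^2=\max\{\chi^2(P_0\Vert P_1),\chi^2(P_1\Vert P_0)\}$ is finite. Call a band \emph{oracle valid} if it has coverage $1-\alpha$ in the i.i.d.\ model with these laws, for every partition into two connected segments. Such a band may use $P_0$ and $P_1$, and every distribution-free band is oracle valid. Let $\P_\flat$ be the law under the flat partition $G_0=\{v:v_1\le n_0\}$, where $n_0=\lfloor n/2\rfloor$.

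\subsection{The optimal width in the plane}
\begin{theorem}\label{thm:lower}
Let $d=2$ and fix $\alpha\in(0,1)$. There is a universal $c>0$ such that every sequence of oracle valid bands satisfies
\[
 \liminf_{n\to\infty}\P_\flat\bigl(\wid(\Bcal)\ge w_n\bigr)\ge1-\alpha
\]
with $w_n=c\log n/\log(2+\chi^2)$. If $\chi^2\le c$, the same holds with $w_n=e^{c/\chi^2}\log n$.
\end{theorem}

The order $\log n$ is therefore optimal whenever $\chi$ is finite. For $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ with $0<\mu\le1$, we have $\Delta\ge\mu/3$ and $\chi^2\le2\mu^2$. For small fixed $\mu$, Corollary~\ref{cor:tv} and Theorem~\ref{thm:lower} place the optimal width between $e^{c/\mu^2}\log n$ and $e^{C/\mu^2}\log n$.

\begin{remark}[Undirected crossings]\label{rem:cross}
The proof also shows that an undirected path crossing $[n]^2$ from left to right, with Gaussian mean shift at most $c(\log n)^{-1/2}$, is asymptotically undetectable. This matches the order of the upper bound of \citet{cz}, which covers undirected crossings. Our curves may turn through large angles, so the argument says nothing about directed paths.
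\end{remark}

\subsection{Three or more dimensions}
\begin{theorem}\label{thm:three}
Let $d\ge3$ and $n\ge5$. There is a universal $C$ such that every oracle valid band satisfies
\[
 \P_\flat(x\in\Bcal)\ge1-\alpha-C\chi\qquad\text{for every }x\in\{2,\ldots,n-1\}^d.
\]
\end{theorem}

Returning the whole grid with probability $1-\alpha$, and nothing otherwise, is always valid. For a weak change in dimension three or more, no amount of data improves appreciably on the expected volume of this rule.

\section{Discussion}\label{sec:disc}
Connectivity and exchangeability suffice to localize a change in the plane. For weak Gaussian changes, the best possible width is exponential in the inverse squared signal. In higher dimensions, weak changes require an additional geometric assumption.

The results have limits. The constants in our construction are far too large for images of realistic size, the final chain search is exhaustive, and we report no experiments. The upper and lower exponents agree for weak changes with $\chi$ comparable to $\Delta$, and need not agree for other pairs. The model also has only two segments. A practical band with the same guarantee, and an extension to several populations, remain open.

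\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et~al.(2008)]{achz} Arias-Castro, E., E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\bibitem[Bengs et~al.(2019)]{beh} Bengs, V., M.~Eulert, and H.~Holzmann (2019). Asymptotic confidence sets for the jump curve in bivariate regression problems. \emph{J. Multivariate Anal.} 173.
\bibitem[Benjamini et~al.(1998)]{bpp} Benjamini, I., R.~Pemantle, and Y.~Peres (1998). Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1198--1211.
\bibitem[Berger and Peres(2013)]{bp} Berger, N. and Y.~Peres (2013). Detecting the trail of a random walker in a random scenery. \emph{Electron. J. Probab.} 18.
\bibitem[Carlstein and Krishnamoorthy(1992)]{ck} Carlstein, E. and C.~Krishnamoorthy (1992). Boundary estimation. \emph{J. Amer. Statist. Assoc.} 87, 430--438.
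\bibitem[Chatterjee and Zeitouni(2018)]{cz} Chatterjee, S. and O.~Zeitouni (2018). Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28. arXiv:1704.05991.
\bibitem[Dandapanthula and Ramdas(2025)]{mcp} Dandapanthula, S. and A.~Ramdas (2025). Offline changepoint localization using a matrix of conformal p-values. arXiv:2505.00292.
\bibitem[David and Toro(2012)]{dt} David, G. and T.~Toro (2012). Reifenberg parameterizations for sets with holes. \emph{Mem. Amer. Math. Soc.} 215.
\bibitem[H\"aggstr\"om and Mossel(1998)]{hm} H\"aggstr\"om, O. and E.~Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \emph{Ann. Probab.} 26, 1212--1231.
\bibitem[Hore and Ramdas(2026a)]{conch} Hore, R. and A.~Ramdas (2026a). Conformal changepoint localization. arXiv:2602.06267.
\bibitem[Hore and Ramdas(2026b)]{clone} Hore, R. and A.~Ramdas (2026b). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.
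\bibitem[Jones(1990)]{jones} Jones, P.~W. (1990). Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.} 102, 1--15.
\bibitem[Kim and Ohn(2026)]{ko} Kim, K. and I.~Ohn (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.
\bibitem[Korostelev and Tsybakov(1993)]{kt} Korostelev, A.~P. and A.~B. Tsybakov (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\bibitem[Lacoin(2010)]{lacoin} Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294, 471--503.
\bibitem[Mammen and Tsybakov(1995)]{mt} Mammen, E. and A.~B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23, 502--524.
\bibitem[Mossina and Friedrich(2025)]{mf} Mossina, L. and C.~Friedrich (2025). Conformal prediction for image segmentation using morphological prediction sets. arXiv:2503.05618.
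\bibitem[Su et~al.(2026)]{scw} Su, D., Y.~Chen, and T.~Wang (2026). Detecting change regions on spheres. arXiv:2603.22071.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proving validity and sharpness of \clover{}}
\subsubsection{Proof of Theorem~\ref{thm:valid}}
\paragraph{Step 1: A good event.}
Imagine that the window test has been run for every $a$, every dyadic $\eta$ and every window of side $3R_\eta$ in $\Lambda$. Fix $a$ and put $p_i=\bar Z^a(G_i)$. Let $\Ecal_a$ be the event that:
\begin{enumerate}[(a)]
\item for every square $S$, the average $\bar Z^a(S)$ is within $\sqrt{\lambda/|S|}$ of $(p_0|S\cap G_0|+p_1|S\cap G_1|)/|S|$;
\item no window contained in one segment is rejected;
\item for $\eta\le\delta_a$, every window of side $3R_\eta$ that contains a connected subset of each segment, each of diameter at least $R_\eta$, is rejected.
\end{enumerate}
Condition on $(p_0,p_1)$. First suppose the bits were independent and Bernoulli$(p_i)$ on $G_i$. There are at most $n^3$ squares and at most $n^3$ pairs $(\eta,W)$. In case (c), both segments are connected and have more than one site, so neither has an isolated site. Hoeffding's inequality and Proposition~\ref{prop:window} then bound the failure probability by $3n^3e^{-\lambda}$.

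By Assumption~\ref{ass}, the actual conditional law of $Z^a$ is uniform on the arrays with the given counts of ones in the two segments. This is the product law above, conditioned on those counts. Each count is the mode of its binomial law, so the conditioning event has probability at least $(|G_0|+1)^{-1}(|G_1|+1)^{-1}\ge n^{-4}$. Hence $\Ecal=\bigcap_a\Ecal_a$ satisfies
\[
 \P(\Ecal^c)\le3Mn^7e^{-\lambda}=\alpha/n.
\]

\paragraph{Step 2: Coverage and width.}
Work on $\Ecal$. If no window is rejected, then $\Bcal=\Lambda$ and there is nothing to prove. Otherwise, (b) shows that each rejected window meets both segments and so contains a site of $\Gamma$. This gives $\wid(\Bcal)\le5\hat R$.

If one segment has diameter less than $2\hat R$, then all of $\Gamma$ is within $2\hat R$ of any site of that segment. A rejected window contains such a site, so $\Gamma\subseteq\Bcal$.

Now suppose both diameters are at least $2\hat R$. Take $v\in\Gamma$ and a neighbor $v'$ in the other segment. From each of them, follow a path in its own segment until it first reaches distance $\hat R$ from its start. Both paths lie within $\hat R+1$ of $v$, and hence in a common window of side $3\hat R$. By (a), $\hat\eta\le\underline\delta_{\hat a}\le\delta_{\hat a}$. By (c), that window is rejected, so $v\in\Bcal$. \qed

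\subsubsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:tv}}
Choose $C$ so that $r\ge8\sqrt\lambda/\delta$ and $r\ge5\lceil e^{16C_0/\delta^2}\lambda\rceil$. On $\Ecal$, inserting the two given squares into \eqref{eq:lcb} yields $\underline\delta_{\hat a}\ge\delta-4\sqrt\lambda/r\ge\delta/2$. Thus $\hat\eta\ge\delta/4$ and $5\hat R\le r\le n$. Both segments have diameter at least $2\hat R$, so the last paragraph of the preceding proof produces a rejected window. The theorem follows.

For the corollary, a generating algebra approximates every event under $P_0+P_1$. Hence some fixed $A_a$ has $|P_0(A_a)-P_1(A_a)|\ge3\Delta/4$. Both segment sizes diverge, so $\P(\delta\ge\Delta/2)\to1$. Also, $\lambda\le10\log n$ for large $n$. Now apply the theorem with $C'=4C+\log10$. \qed

\subsection{Proving the guarantees of the window test}\label{app:window}
\subsubsection{Proof of Proposition~\ref{prop:window}}
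Let $\sigma_v$ be the indicator of the smaller part, and let $\rho\le1/2$ be its average over $W$. Write $\E Z_v=p+\omega\sigma_v$. In case (i), $\rho=0$. In case (ii), $\eta\le|\omega|\le1$.

\paragraph{Step 1: Either the local moments reject, or $\hat p$ is close to $p$.}
Let $\bar p=p+\omega\rho$ and
\[
 s_J=\frac1{|W^\circ|}\sum_{v\in W^\circ}\prod_{u\in J}(\sigma_{v+u}-\rho).
\]
Independence gives $\E\, m_J(\bar p)=\omega^{|J|}s_J$. One bit changes $m_J(\bar p)$ by at most $5/|W^\circ|$, and $|m_J(\hat p)-m_J(\bar p)|\le5|\hat p-\bar p|$. By the bounded differences inequality, we can fix $C_1$ so that, with probability at least $1-e^{-\lambda}/2$,
\begin{equation}\label{eq:conc}
 |\hat p-\bar p|\le\tau,\qquad \max_J\bigl|m_J(\hat p)-\omega^{|J|}s_J\bigr|\le\tau.
\end{equation}
In case (i), every $s_J$ vanishes. On \eqref{eq:conc} the first component therefore does not reject, and $|\hat p-p|\le\tau$.

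In case (ii), $\sigma_v\prod_{u=\pm e_1,\pm e_2}(1-\sigma_{v+u})=0$ for every $v\in W^\circ$. Expanding around $\rho$ and averaging gives
\[
 0=\rho(1-\rho)^4+\sum_{J\ne\varnothing}b_Js_J,\qquad |b_J|\le1.
\]
There are $31$ terms, so $\max_J|s_J|\ge\rho/500$. On \eqref{eq:conc}, the first component rejects unless $\eta^5\rho/500\le2\tau$. In that remaining case,
\[
 |\hat p-p|\le\rho+\tau\le\varepsilon:=1001\,\tau/\eta^5.
\]

\paragraph{Step 2: Remove the error in centering.}
It remains to bound the probability that $|\hat p-p|\le\varepsilon$ and the second component errs. Lemma~\ref{lem:trail} applies to the inputs $\pm(Z_v-p)$, with both signs in case (i) and with the sign of $\omega$ in case (ii). It bounds each error probability by $|W|e^{-t}$.

Fix a deterministic $q\in[0,1]$ with $|q-p|\le\varepsilon$. The trail test sees its inputs only through the independent variables $Y_v$ at level zero, and $\chi^2(h_{u'}\Vert h_u)\le(u'-u)^2/2$. By Cauchy--Schwarz, centering at $q$ instead of $p$ gives error probability at most $e^{\varepsilon^2|W|/4}(|W|e^{-t})^{1/2}$. A union bound over the possible values of $\hat p$ and the two signs gives
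\begin{equation}\label{eq:union}
 2(|W|+1)|W|^{1/2}\exp\bigl(\varepsilon^2|W|/4-t/2\bigr).
\end{equation}
Here $\varepsilon^2|W|\le C\lambda\eta^{-10}$ and $\log|W|\le CC_0\lambda\eta^{-2}$. By \eqref{eq:L}, $t\ge e^{(C_0-C)/\eta^2}\lambda/6$ once $C_0$ is large. A large universal $C_0$ therefore makes \eqref{eq:union} at most $e^{-\lambda}/2$. \qed

\subsubsection{Auxiliary lemmas}
Fix $k\ge1$ and $S\subseteq\Z^2$. A dyadic square of side $s=2^j$, with $k/2<j\le k$, is \emph{heavy} if it contains at least $s/72$ sites of $S$. A dyadic block of side $\ell=2^k$ is \emph{rich} if the sides of its heavy squares add up to at least $k\ell/72$.

\begin{lemma}\label{lem:geom}
Let $\gamma\subseteq\Z^2$ be connected with diameter at least $\ell$, and suppose every site of $\gamma$ is within distance $1$ of $S$. For every $x\in\gamma$, the block containing $x$ or one of the eight blocks around it is rich.
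\end{lemma}
\begin{proof}
From any $y\in\gamma$, every integer distance up to $\ell/2$ is attained by a site of $\gamma$. Fix $s=2^j$ as above. At least $s/2$ sites of $\gamma$ lie within $s/2-1$ of $y$, so at least $s/18$ sites of $S$ lie within $s/2$ of $y$. This ball meets at most four dyadic squares of side $s$, so one of them is heavy.

Apply this to sites $y$ at distances $0,2s,4s,\ldots\le\ell/2$ from $x$. There are at least $\ell/(4s)$ such sites. They are at least $2s$ apart, so their heavy squares are distinct. Each of these squares has a site within $\ell$ of $x$, and so lies in the nine blocks. Summing over $j$ gives total side length at least $k\ell/8$, and one of the nine blocks has a ninth of it.
\end{proof}

\begin{lemma}\label{lem:block}
There are universal $c_1,c_2>0$ such that the following holds for all large $C_*$. Let $\eta\in(0,1]$ and $k\ge C_*/\eta^2$. Suppose the inputs of a block of side $2^k$ are independent with nonnegative means, and let $S=\{v:\E U_v\ge\eta\}$. Then $\E\tanh H\ge0$. Moreover:
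\begin{enumerate}[(i)]
\item if all means vanish, then $H$ is symmetric and $\E H^2\le C$;
\item if the block is rich, then, with $q_0=c_1\sqrt{C_*}\,\eta$,
\[
 \E\tanh H\ge c_2\min\{1,q_0\},\qquad \P(H\le q_0/2)\le\frac{C}{C_*\eta^2}.
\]
\end{enumerate}
The constants $C$ do not depend on $C_*$.
\end{lemma}
\begin{proof}
The matrix of $Q$ is $\mathbf Q=(2^k\sqrt k)^{-1}\sum_j2^j\Pi_j$, where $\Pi_j$ is the projection that averages over the squares of $\mathcal D_j$. These projections are nested and $\tr\Pi_j=4^{k-j}$. Therefore
\[
 \mathbf Q\succeq0,\qquad \|\mathbf Q\|_{\mathrm{op}}\le2/\sqrt k,\qquad \tr\mathbf Q^2=\frac1k\sum_{i,j=1}^k2^{-|i-j|}\le3.
\]
Write $Y=\zeta+\xi$ in law, with independent $\zeta_v\sim h$ and $\xi_v\sim\mathrm{Bernoulli}(\E U_v/2)$. Then $H=V+T+q$, where
\[
 V=Q(\zeta)-Q(Y^\circ),\qquad T=2\xi^\top\mathbf Q\zeta,\qquad q=Q(\xi).
\]
The variable $V$ is symmetric, and $\E V^2\le C\tr\mathbf Q^2\le C$. This proves (i).

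Condition on $\xi$. Replacing $\zeta$ by $-\zeta$ shows that $(V,T)$ and $(V,-T)$ have the same law. Since $h$ has variance $4$, we have $\E[T^2\mid\xi]=16\|\mathbf Q\xi\|^2\le32q/\sqrt k$. The function $f(x)=\E\tanh(V+x)$ increases and vanishes at zero. The bound on $\E V^2$ gives $f'\ge c$ on $[0,1]$. If $q\le1$, Taylor's formula and the sign symmetry of $T$ give
\[
 \E[\tanh H\mid\xi]\ge f(q)-16q/\sqrt k.
\]
If $q>1$, Chebyshev's inequality gives
\[
 \E[\tanh H\mid\xi]\ge f(1/2)-2\P(T<-q/2\mid\xi)\ge f(1/2)-256/\sqrt k.
\]
As $k\ge C_*$ is large, both cases give $\E[\tanh H\mid\xi]\ge2c_2\min\{1,q\}\ge0$ for a universal $c_2$.

Suppose the block is rich. In a heavy square of side $s$, the sum of the $\xi_v$ has mean at least $\eta s/144$ and variance at most its mean. It falls below $\eta s/288$ with probability at most $576/(\eta s)$. This is at most $C/C_*$, because $s\ge2^{k/2}\ge k/2$. By Markov's inequality, with probability at least $1-C/C_*$, the squares where this happens account for at most half of the total heavy side length. On that event, \eqref{eq:Q} gives
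\[
 q\ge\frac{\eta^2}{288^2\,\ell\sqrt k}\cdot\frac{k\ell}{144}=:c_1\eta^2\sqrt k\ge q_0.
\]
The bound on $\E\tanh H$ follows. On the same event,
\[
 \P(H\le q_0/2\mid\xi)\le\frac{4(C+32q/\sqrt k)}{q^2}\le\frac C{C_*\eta^2}.\qedhere
\]
\end{proof}

We can now fix the constants. Take a dyadic $\eta_*\le c_2$ and put $\varepsilon_*=(96e)^{-2}$. Choose $C_*$ large and set $\theta_*=c_1\sqrt{C_*}\,\eta_*/2$. We require $c_1c_2\sqrt{C_*}\ge2$. We also require that, at $\eta=\eta_*$, Lemma~\ref{lem:block} give $\P(H>\theta_*)\le\varepsilon_*$ in case (i) and $\P(H\le\theta_*)\le\varepsilon_*$ in case (ii).

\begin{lemma}\label{lem:trail}
Suppose $R\ge3L$ and the inputs of the trail test are independent. If all means vanish, it rejects with probability at most $|W|e^{-t}$. If all means are nonnegative, and are at least $\eta$ on a connected set $\gamma$ of diameter at least $R$, it fails to reject with probability at most $e^{-t}$.
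\end{lemma}
\begin{proof}
At each level, the scores are independent because they use disjoint inputs. If all means vanish, Lemma~\ref{lem:block}(i) shows that they vanish at every level. Each final block is then flagged with probability at most $\varepsilon_*$. There are at most $|W|48^t$ admissible chains, so the rejection probability is at most $|W|48^t2^t\varepsilon_*^{t/2}=|W|e^{-t}$.

In the second case, let $\gamma_i$ be the set of level-$i$ array entries whose underlying squares meet $\gamma$. It is connected, and its diameter is at least $2^{k_i}$ because $R\ge L$. We claim that all level-$i$ means are nonnegative, and that each entry of $\gamma_i$ is within distance $1$ of an entry with mean at least $\eta_i$. This holds for $i=0$. If it holds for $i<i_*$, Lemma~\ref{lem:geom} puts a rich block within distance $1$ of every entry of $\gamma_{i+1}$. By Lemma~\ref{lem:block}, all outputs have nonnegative means, and a rich block has output mean at least $\min\{\eta_*,2\eta_i\}=\eta_{i+1}$. The claim follows by induction.

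One more application of Lemma~\ref{lem:geom} puts a rich final block within distance $1$ of every final block that meets $\gamma$. Following $\gamma$ gives a sequence of rich blocks with steps at most $3$ and endpoints at least $\lfloor R/L\rfloor-2$ apart. After loops are erased, at least $t$ distinct blocks remain. The probability that more than half of the first $t$ are unflagged is at most $2^t\varepsilon_*^{t/2}\le e^{-t}$.
\end{proof}

\subsection{Proving the lower bound in the plane}
Both lower bounds move a random set $\gamma$, which we call a \emph{hair}, from one side of the flat partition to the other. Let $\bar\P$ be the resulting mixture law, and let $\gamma'$ be an independent copy of $\gamma$. Expanding the squared likelihood ratio gives the standard bound
\begin{equation}\label{eq:second}
 4\TV(\bar\P,\P_\flat)^2\le\E(1+\chi^2)^{|\gamma\cap\gamma'|}-1.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
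It suffices to find a hair in $G_1$ that leaves both new segments connected, reaches distance $w_n$ from the flat curve, and makes \eqref{eq:second} tend to zero. Indeed, its rightmost site belongs to the new change curve. Under $\bar\P$, a valid band thus contains a site at distance at least $w_n$ from the flat curve with probability at least $1-\alpha$.

For the first claim, attach to $G_0$ a horizontal segment of length $\lfloor\log n/(2\log(2+\chi^2))\rfloor$ in a uniformly chosen interior row. The right side of \eqref{eq:second} is at most $\sqrt n/(n-2)$.

For the second claim, use Lemma~\ref{lem:curve} below. Take $K=\lfloor c'/\chi^2\rfloor$, with $c'$ small enough that $(1+\chi^2)^{121}\le1+c_3/K$. For small $\chi$ we have $K\ge K_0$. Put $\ell=2^K$ and $T=\ell\lfloor\frac12\log n\rfloor$. Identify the plane with $\mathbb C$, with origin at $(n_0,y_0)$, where $y_0$ is uniform among the multiples of $3\ell$ in $[3\ell,n-3\ell]$.

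Let $F$ be the random curve of the lemma. The points of $2\Z^2$ within supremum distance $1$ of $F([-2\ell,T])$ form a connected subgraph of the lattice $2\Z^2$. This subgraph contains a self-avoiding path that starts in column $0$, stays strictly to its right afterwards, and reaches a column at least $T-\ell-2$. Let $\gamma$ consist of the sites of $\Z^2$ along this path, except its start.

The set $G_0\cup\gamma$ is connected. Its complement is connected too. To see this, note that the path and column $0$ contain no cycle, and that for large $n$ the path stays far from the sides of $\Lambda$. The face centers of $2\Z^2$ to the right of column $0$ are therefore joined through midpoints of unused edges, and every other remaining site is joined to them.

Hairs with different values of $y_0$ are disjoint. Suppose two hairs have the same $y_0$ and come from $F$ and $\tilde F$. A common site is within Euclidean distance $4$ of $F(\R)$, and within $5$ of $\tilde F(t)$ for some integer $t\in[-2\ell,T]$. Hence $|\gamma\cap\gamma'|\le121N$, with $N$ as in the lemma. For large $n$, the right side of \eqref{eq:second} is at most
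\[
 \frac{4\ell}n\exp\Bigl(\frac{T+2\ell+1}\ell\Bigr)\le\frac{4e^3\ell}{\sqrt n}\longrightarrow0.
\]
The hair reaches distance $T-\ell-3\ge(\ell/4)\log n\ge e^{c/\chi^2}\log n$ from the flat curve. \qed

\medskip
For Remark~\ref{rem:cross}, take $2^K\in(n/8,n/4]$ and run the curve along the middle row. This gives a crossing that uses at most $2n$ parameter values. When $\chi^2\le c/\log n$, the second moment is at most $\exp(16/\sqrt K)$, which tends to one.

\subsubsection{Auxiliary lemmas}
Distances in this subsection are Euclidean. A map is \emph{$2$-bi-Lipschitz} if it multiplies every distance by a factor in $[1/2,2]$. Our curve turns by about $K^{-1/2}$ at each of about $K$ scales. That square-summable turning preserves lengths up to a constant is a classical principle \citep{jones,dt}. The work lies in bounding the intersections.

\begin{lemma}[An unpredictable curve]\label{lem:curve}
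There are universal $c_3>0$ and $K_0\ge3$ such that the following holds for every integer $K\ge K_0$. There is a random $2$-bi-Lipschitz map $F:\R\to\mathbb C$, with $|F(s)-s|\le2^K$, such that for every fixed $2$-bi-Lipschitz $\tilde F:\R\to\mathbb C$ and every finite interval $I\subseteq\Z$,
\[
 \E(1+c_3/K)^N\le\exp\bigl(|I|\,2^{-K}K^{-1/2}\bigr),\qquad N=\#\{t\in I:\dist(\tilde F(t),F(\R))\le9\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Construct the curve.}
Give the points of a unit-rate Poisson process on $\R$ independent $\mathrm{Unif}[-1,1]$ marks. To each $s$ assign the mark of the nearest point if that point is within distance $1$, and zero otherwise. Convolve this function with a smooth even probability density that is positive exactly on $(-1,1)$, and call the result $\varphi$. This process is stationary and reversible, $|\varphi|\le1$, and each derivative has a deterministic bound. The pairs $(\varphi(s),\varphi'(s))$ at points more than $4$ apart are jointly independent. Let $\nu$ be their common law.

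Put $\beta=b/\sqrt K$, where $b\le1/4$ is a small universal constant. Let $j_0$ be the least integer with $\beta2^{j_0}\ge5$. Then $2^{j_0}\le C\sqrt K$, and $j_0<K$ for $K\ge K_0$. Take independent copies $\varphi_j$ for $j_0<j\le K$, and define
\begin{gather*}
 \Sigma_j=\{w:|\im w|\le4\beta2^j\},\qquad
 \Phi_j(s+iu)=\varphi_j(s)+iu\varphi_j'(s)-\tfrac12u^2\varphi_j''(s),\\
 \Psi_j(w)=w+i\beta2^j\Phi_j(2^{-j}w),\qquad w\in\Sigma_{j-1}.
\end{gather*}
For $w=2^j(s+iu)\in\Sigma_{j-1}$ we have $|u|\le2\beta$ and, for small $b$, $|\Phi_j|\le2$. Thus $\Psi_j$ maps $\Sigma_{j-1}$ into $\Sigma_j$. Differentiating gives
\[
 d\Psi_j=\bigl\{1+i\beta\varphi_j'(s)-\beta u\varphi_j''(s)+O(\beta^3)\bigr\}\,dw,
\]
where the third term is real and $O(\beta^2)$. Also, $\re\Psi_j(w)-\re w=O(\beta^22^j)$. Let $(g,g')$ be the value of $(\varphi_j,\varphi_j')$ at $2^{-j}\re\Psi_j(w)$. Using the definition of $\Psi_j$, and integrating along a segment from $w$ to $w'$ in $\Sigma_{j-1}$, we obtain
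\begin{align}
 \im\Psi_j(w)&=\im w+\beta2^j\{g+O(\beta^2)\},\label{eq:height}\\
 \Bigl|\frac{\Psi_j(w')-\Psi_j(w)}{w'-w}\Bigr|&=1+O(\beta^2),\label{eq:length}\\
 \arg\frac{\Psi_j(w')-\Psi_j(w)}{w'-w}&=\beta g'+O\bigl(\beta^3+\beta2^{-j}|w'-w|\bigr).\label{eq:angle}
\end{align}
All these error bounds are deterministic, with constants independent of $b$.

Let $F_j=\Psi_K\circ\cdots\circ\Psi_{j+1}$ on $\Sigma_j$, with $F_K$ the identity, and let $F=F_{j_0}$. By \eqref{eq:length}, we can fix $b$ so that every $F_j$ is $2$-bi-Lipschitz. Moreover, $|F(w)-w|\le4\beta2^K\le2^K$. The strip $\Sigma_{j_0}$ contains the disc of radius $20$ around any $s\in\R$. The map $F$ is open on this disc, and sends its boundary at least $10$ away from $F(s)$. Hence $F(\Sigma_{j_0})$ contains all points within $9$ of $F(\R)$.

\medskip\noindent\textbf{Step 2: Follow a fixed point from coarse to fine scales.}
Let $\Fcal_j=\sigma(\varphi_K,\ldots,\varphi_{j+1})$. Call $x$ \emph{alive at $j$} if $x\in F_j(\Sigma_j)$. These sets shrink as $j$ decreases. For such $x$, the quantities
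\[
 w_j(x)=F_j^{-1}(x),\qquad y_j(x)=\frac{\im w_j(x)}{\beta2^j}\in[-4,4]
\]
are $\Fcal_j$-measurable. Let $(g_j(x),g_j'(x))$ be the value of $(\varphi_j,\varphi_j')$ at $2^{-j}\re w_j(x)$. Given $\Fcal_j$, this pair has law $\nu$. If $x$ is still alive at $j-1$, then $w_j(x)=\Psi_j(w_{j-1}(x))$, and \eqref{eq:height} gives
\begin{equation}\label{eq:chain}
 \bigl|y_{j-1}(x)-2\{y_j(x)-g_j(x)\}\bigr|\le C_2\beta^2.
\end{equation}

\medskip\noindent\textbf{Step 3: Bound the probability of meeting several points.}
Fix integers $t_1<\cdots<t_m$ and put $x_a=\tilde F(t_a)$. Let $\mathcal A$ be the event that all $x_a$ are alive at $j_0$. Set $j_1=K$. For $a\ge2$, let $j_a$ be $\lfloor\log_2(t_a-t_{a-1})\rfloor-5$, truncated to $[j_0,K]$. We follow $x_a$ during the steps $j\in(j_0,j_a]$.

Two points followed at step $j$ have parameters at least $32\cdot2^j$ apart. If they are alive at $j$, their preimages $w_j$ are at least $8\cdot2^j$ apart, so the real parts differ by more than $4\cdot2^j$. Thus the pairs $(g_j,g_j')$ of the followed points are independent given $\Fcal_j$.

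For $a$ with $j_a<K$, let $l(a)$ be the largest $l<a$ with $j_l\ge j_a$. Among the indices that share a value of $l(\cdot)$, the numbers $j_a$ increase strictly. Let $p(a)$ be the next index with the same value of $l(\cdot)$, or $l(a)$ if there is none. For fixed $l$, the intervals $(j_a,j_{p(a)}]$ with $l(a)=l$ are disjoint and adjacent, and the last one ends at $j_l$. Call the nonempty ones with $j_a>j_0$ the \emph{turning stretches} of $x_l$. The rest of $(j_0,j_l]$ is its \emph{final stretch}. There are at most $2m$ stretches in all.

Each turning stretch imposes a condition on the direction of the curve. Consider $(j_a,j_{p(a)}]$, with $l=l(a)$. All gaps between $t_l$ and $t_a$ are below $64\cdot2^{j_a}$, and the last is at least $32\cdot2^{j_a}$. We can therefore choose $a'\in(l,a]$ with $32\le2^{-j_a}(t_{a'}-t_l)\le96$. On $\mathcal A$, the vector $w_j(x_{a'})-w_j(x_l)$ has length between $8\cdot2^{j_a}$ and $384\cdot2^{j_a}$ for every $j$. Let $\vartheta_j$ be its argument. At $j=j_a$ both endpoints lie in $\Sigma_{j_a}$, so $|\sin\vartheta_{j_a}|\le\beta$. Summing \eqref{eq:angle} and using $\beta^3K\le\beta$, we find that on $\mathcal A$,
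\begin{equation}\label{eq:turn}
 \dist(\theta_{j_a},\pi\Z)\le C_3\beta,\qquad\text{where}\quad \theta_j=\vartheta_{j_{p(a)}}-\beta\sum_{j<j'\le j_{p(a)}}g'_{j'}(x_l).
\end{equation}
The variable $\theta_j$ is $\Fcal_j$-measurable on the event that all points are alive at $j$.

To combine \eqref{eq:chain} and \eqref{eq:turn}, define, for $(g,g')\sim\nu$,
\begin{equation}\label{eq:T}
\begin{gathered}
 \Tcal f(y,\theta)=\One{|y|\le4}\,\E\sup_{|e|\le C_2\beta^2}f\bigl(2(y-g)+e,\ \theta-\beta g'\bigr),\\
 f_0(y,\theta)=\One{|y|\le4},\qquad f_1(y,\theta)=\One{|y|\le4,\ \dist(\theta,\pi\Z)\le C_3\beta}.
\end{gathered}
\end{equation}
This operator preserves bounded upper semicontinuous functions, so its iterates are measurable. Give each stretch $(j^-,j^+]$ the function $f=f_1$ if it is turning, and $f=f_0$ if it is final. Assign it the following value at time $j$. For $j>j^+$, the value is $\|\Tcal^{j^+-j^-}f\|_\infty$. For $j^-\le j\le j^+$, it is $\Tcal^{j-j^-}f(y_j,\theta_j)$, where the angle is irrelevant for a final stretch. For $j<j^-$, it keeps its value from time $j^-$.

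Let $V_j$ be the product of these values if all points are alive at $j$, and zero otherwise. By \eqref{eq:chain}, the next value of each stretch containing step $j$ is at most the corresponding supremum in \eqref{eq:T}. Given $\Fcal_j$, that supremum depends only on the pair $(g_j,g_j')$ of its own point. These pairs are conditionally independent, so $\E[V_{j-1}\mid\Fcal_j]\le V_j$. By \eqref{eq:turn}, $V_{j_0}=1$ on $\mathcal A$. Lemma~\ref{lem:T} now gives
\begin{equation}\label{eq:mpoint}
 \P(\mathcal A)\le V_K\le C^m\prod_{a=1}^m2^{j_0-j_a}\prod_{a:\,j_0<j_a<K}(1+j_{p(a)}-j_a)^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: Sum over configurations.}
Let $\varepsilon=c_3/K$. By the binomial expansion and Step 1, $\E(1+\varepsilon)^N$ is at most the sum of $\varepsilon^m\P(\mathcal A)$ over all subsets $\{t_1,\ldots,t_m\}$ of $I$. Split each subset into groups by starting a new group at every index with $j_a=K$. The bound \eqref{eq:mpoint} factors over these groups.

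Consider groups with $m$ points and a given first point. If $l(a)<a'<a$, then $l(a')\ge l(a)$. Hence $l(\cdot)$ is the parent map of an ordered tree listed in preorder, and there are at most $4^m$ possibilities for it. It determines $p(\cdot)$, which is also a tree directed toward the first index. Fix these maps and sum over the gaps, summing gap $a$ before gap $p(a)$. For $j<K$, at most $64\cdot2^j$ gap lengths have $j_a=j$. Each sum is therefore at most
\[
 64\cdot2^{j_0}\Bigl(1+\sum_{r=0}^K(1+r)^{-1/2}\Bigr)\le CK.
\]
For small $c_3$, the total weight of the groups starting at a given point is at most
\[
 2^{j_0-K}\sum_{m\ge1}(C\varepsilon)^mK^{m-1}\le2^{-K}K^{-1/2}.
\]
A subset is determined by choosing, at each $t\in I$, either no group or one group starting there. The full sum is thus at most $(1+2^{-K}K^{-1/2})^{|I|}$.
\end{proof}

\begin{lemma}\label{lem:T}
For the objects in \eqref{eq:T} and every $0\le k\le K$,
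\[
 \|\Tcal^kf_0\|_\infty\le C2^{-k},\qquad \|\Tcal^kf_1\|_\infty\le C2^{-k}(1+k)^{-1/2}.
\]
\end{lemma}
\begin{proof}
By reversibility, the characteristic function of $\nu$ is $\hat\nu(s,u)=\E[e^{isg}\cos(ug')]$. The variable $g'$ is bounded, and it is not almost surely zero because $\varphi$ is not constant. The law of $g$ is absolutely continuous apart from an atom of mass $e^{-4}<1/16$, which occurs when $(-2,2)$ has no Poisson point. By the Riemann--Lebesgue lemma, there are constants $s_0\ge1$ and $u_0>0$ such that, for $|u|\le u_0$,
\begin{equation}\label{eq:cf}
 |\hat\nu(s,u)|\le e^{-cu^2}\ \text{ for all }s,\qquad |\hat\nu(s,u)|\le\tfrac18e^{-cu^2}\ \text{ for }|s|\ge s_0.
\end{equation}

Let $\psi(y)$ be a multiple of $\sin^2(y/2)/y^2$ that is at least $1$ on $[-4,4]$. Its Fourier transform is bounded and supported in $[-1,1]$. Let
\[
 \kappa(\theta)=2\Bigl|\frac1D\sum_{l=0}^{D-1}e^{2il\theta}\Bigr|^2,\qquad D=\lceil c''/\beta\rceil.
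\]
For a small constant $c''$, we have $2(D-1)\beta\le u_0$, and $\kappa\ge1$ within $C_3\beta$ of $\pi\Z$. The Fourier coefficients of $\kappa$ are at most $2/D$. For independent pairs $(g_j,g_j')\sim\nu$, put
\[
 U_r(y,\theta)=\E\Bigl[\psi\Bigl(2^ry-\sum_{j=1}^r2^{r-j+1}g_j\Bigr)\,\kappa\Bigl(\theta-\beta\sum_{j=1}^rg_j'\Bigr)\Bigr].
\]
Fourier inversion gives
\[
 |U_r|+|\partial_yU_r|\le\frac{C2^{-r}}D\sum_{|l|<D}\int_{|s|\le2^r}(1+|s|)\prod_{j=1}^r|\hat\nu(2^{1-j}s,2l\beta)|\,ds.
\]
At least $\log_2(|s|/s_0)$ factors obey the second bound in \eqref{eq:cf}. The product is therefore at most $C(1+|s|)^{-3}e^{-cl^2\beta^2r}$. For $r\le K\le\beta^{-2}$, summing over $l$ yields
\begin{equation}\label{eq:U}
 |U_r|+|\partial_yU_r|\le C2^{-r}(1+r)^{-1/2}.
\end{equation}
With $\kappa$ replaced by $1$, the same calculation gives the bound $C2^{-r}$.

In either case, $U_{r+1}(y,\theta)=\E\,U_r(2(y-g),\theta-\beta g')$, so $\Tcal U_r\le U_{r+1}+C_2\beta^2\|\partial_yU_r\|_\infty f_0$. Since $\Tcal$ is monotone and sublinear, iteration gives
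\begin{equation}\label{eq:duhamel}
 \Tcal^kU_0\le U_k+C_2\beta^2\sum_{r<k}\|\partial_yU_r\|_\infty\,\Tcal^{k-1-r}f_0.
\end{equation}
First replace $\kappa$ by $1$, so that $U_0\ge f_0$. The numbers $v_k=2^k\|\Tcal^kf_0\|_\infty$ then satisfy $v_k\le C+C\beta^2\sum_{r<k}v_r$. Hence $v_k\le Ce^{C\beta^2K}\le C$, which is the first claim. Next use the original $\kappa$, so that $U_0\ge f_1$. The first claim, \eqref{eq:U} and \eqref{eq:duhamel} give
\[
 2^k\|\Tcal^kf_1\|_\infty\le C(1+k)^{-1/2}+C\beta^2\sqrt k\le C(1+k)^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}: three or more dimensions}
We use a version of the construction of \citet{hm}. Let $\upsilon_{j,k}$ be independent $\mathrm{Unif}[0,1]$ variables, and put
\[
 S(t)=\frac1{20}\sum_{s=1}^t\sum_{j\ge0}2^{-j/4}\,\upsilon_{j,\lceil s/2^j\rceil}.
\]
The increments of $S$ lie in $[0,1/3]$. Any integer interval $(t,t']$ contains a dyadic interval of length $2^j\ge(t'-t)/4$. Its variable does not enter $S(1),\ldots,S(t)$, and it enters $S(t')$ with coefficient $2^{3j/4}/20$. The conditional density of $S(t')$ given $S(1),\ldots,S(t)$ is therefore at most $C(t'-t)^{-3/4}$.

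Suppose $x_1>n_0$; the other case is symmetric. Let $S_2,S_3$ be independent copies of $S$. The hair consists of $x$ and, for $1\le t<x_1-n_0$, the at most four sites $v$ with
\[
 v_1=x_1-t,\qquad v_i\in x_i+\epsilon_i\{\lfloor S_i(t-1)\rfloor,\lfloor S_i(t)\rfloor\}\ \ (i=2,3),\qquad v_i=x_i\ \ (i>3).
\]
The fixed signs $\epsilon_i$ point toward the center of $[n]$. The transverse displacement is at most $n/6$, so the hair stays in the interior of $\Lambda$. It is connected and adjacent to $G_0$. It removes only an interior rectangle from each slice of $G_1$, and the slices remain joined along an edge of $\Lambda$. Both new segments are thus connected. The site $x$ belongs to the new change curve, so $\bar\P(x\in\Bcal)\ge1-\alpha$.

Let $N$ count the slices $t\ge1$ in which two independent hairs meet. Given one hair, a meeting confines $(S_2(t),S_3(t))$ of the other to a square of side $4$. The density bound, applied successively, gives
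\[
 \E\binom Nm\le\Bigl(C\sum_{s\ge1}s^{-3/2}\Bigr)^m\le C^m.
\]
Since $|\gamma\cap\gamma'|\le1+4N$, the right side of \eqref{eq:second} is at most $C\chi^2$ when $\chi$ is below a universal constant. Hence $\P_\flat(x\in\Bcal)\ge1-\alpha-C\chi$. For larger $\chi$, the claim is trivial after enlarging $C$. \qed

\end{document}
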